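# Regularisation parameters of shrinkage estimators of discrete probabilities in tables of arbitrary size

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cross-validation and plug-in parameters that shrink an empirical two-way table towards the product of its marginals. Łazęcka and Mielniczuk (2022) found their limits for a fixed distribution. For independent variables we show that these limit laws hold for every table and sample size $n$ with Kolmogorov error at most $C(n\sigma)^{-1/4}$. Here $C$ is absolute and $\sigma$ is an explicit function of the marginals. The exponent is optimal in the worst case, and along a sequence of product distributions the error vanishes if and only if $n\sigma\to\infty$. For arbitrary dependence we obtain a non-central approximation on the logarithmic scale, provided that $n$ times the product of the marginal Gini indices diverges.

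**Keywords** Discrete distribution · Shrinkage estimator · Regularisation parameter · Cross-validation · Sparse table · Berry–Esseen bound · Gini index

## 1 Introduction

The purpose of this paper is to determine when the known limit laws of two regularisation parameters remain valid for large tables, and how accurate they are. We first recall why this matters.

Cell fractions estimate a distribution poorly when there are few observations per cell. A common remedy is to average them with a simpler target, using a weight chosen from the data (Fienberg and Holland 1973; Stone 1974; Hausser and Strimmer 2009). Motivated by variable selection, Sechidis et al. (2019) took the product of the marginals as the target and used a plug-in weight. Łazęcka and Mielniczuk (2022), henceforth ŁM, proposed a cross-validation weight, and their Theorem 4 gives the limits of both. That theorem keeps the distribution fixed, so all expected cell counts diverge. It therefore does not cover the sparse tables for which shrinkage is intended.

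For the uniform target the weights are functions of Pearson's statistic, which Rempała and Wesołowski (2016) analysed for a growing number of cells. For the independence target they are ratios of polynomials of degree four in the fractions. They are related to the statistics of Berrett and Samworth (2021) and Zhang (2024), and under independence their leading term is a degenerate U-statistic.

For such U-statistics Yanushkevichiene (2012) obtained the rate $n^{-1/12}$, and Huang and Orbanz (2024) gave heavy-tailed examples with this rate. Liu et al. (2026) found the optimal rate $n^{-\min(r,3)/6}$ for a fixed kernel of rank $r$ with a finite third moment. The bound of Huang et al. (2023) allows the kernel to vary. For a $k\times l$ table with uniform marginals, however, it has order $(kl/n)^{1/14}$, so it also needs many observations per cell.

We strengthen Theorem 4 of ŁM in three ways.

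1. Under independence, convergence is replaced by a finite-sample bound that is uniform over all tables and marginals and has the optimal exponent.
2. Under independence, we give a necessary and sufficient condition for the limit laws to hold. For uniform marginals it is $kl=o(n^2)$.
3. Under a condition on the Gini indices, we join the independent and dependent cases in one approximation, and identify exactly when the dependent-case limit persists in probability.

Section 2 recalls the parameters. Section 3 treats independent variables and Sect. 4 the general case. Conclusions are in Sect. 5, and two lemmas are proved in the appendices.

## 2 Shrinkage towards independence: previous results

### 2.1 Two regularisation parameters

Let $(X_i,Y_i)$, $i=1,\dots,n$, with $n\ge2$, be a sample from a distribution $p$ on a $k\times l$ table, with non-degenerate marginals $p_X,p_Y$. Put $q=p_X\otimes p_Y$ and $\Delta=p-q$.

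We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_r$ for the $L^r$ norm of a random variable, and $e_x$ for coordinate vectors. The letters $C,c_0$ denote positive absolute constants that may change from line to line.

Define
$$\alpha_i=e_{X_i}-p_X,\qquad \beta_i=e_{Y_i}-p_Y,\qquad \xi_i=\alpha_i\otimes\beta_i,$$
so that $\mathbb E\xi_i=\Delta$ and $\|\xi_i\|\le2$. The covariance of $\alpha_i$ is $\Sigma_X=\operatorname{diag}(p_X)-p_Xp_X^T$. Its trace is the Gini index $G_X=1-\|p_X\|^2$, and its norm $\sigma_X\le G_X$ is given by
$$\sigma_X^2=\sum_xp_X(x)^2-2\sum_xp_X(x)^3+\Big(\sum_xp_X(x)^2\Big)^2 .$$
With the same notation for $Y$, let
$$\Sigma=\Sigma_X\otimes\Sigma_Y,\qquad a=\operatorname{tr}\Sigma=G_XG_Y,\qquad \sigma=\|\Sigma\|=\sigma_X\sigma_Y .$$
The Cauchy–Schwarz inequality gives $\|\Delta\|^2\le a$. A hat means that $p$ is replaced by the table of fractions $\hat p$.

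The shrinkage estimator is $\lambda\hat q+(1-\lambda)\hat p$. The plug-in parameter $\hat\lambda_{MSE}$ is the ratio $\mathbb E\langle\hat p-p,\hat\Delta\rangle/\mathbb E\|\hat\Delta\|^2$, regarded as a function of $p$ and evaluated at $\hat p$. The cross-validation parameter (ŁM, Eq. (21)) is
$$\hat\lambda_{SE}=\frac1{\|\hat\Delta\|^2}\sum_{x,y}\hat p(x,y)\Big[\hat\Delta(x,y)+\frac{(n\hat p_X(x)-1)(n\hat p_Y(y)-1)}{(n-1)^2}-\frac{n\hat p(x,y)-1}{n-1}\Big].$$
As in Theorem 4 of ŁM, the parameters are not truncated. We set a parameter to $+\infty$ if its denominator vanishes.

Let $Z\sim N(0,\Sigma)$ and $Q=\|Z\|^2$. In this notation the theorem of ŁM says the following for a fixed positive $p$. If $\Delta=0$, then
$$\hat\lambda_{SE}\to\frac aQ,\qquad \hat\lambda_{MSE}\to\frac a{a+Q}\qquad\text{in distribution}.\tag{1}$$
Otherwise both parameters satisfy
$$n\hat\lambda\to c:=a/\|\Delta\|^2-1\qquad\text{almost surely}.\tag{2}$$

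### 2.2 Closed forms

Put $D=\|\hat\Delta\|^2$ and $F=\langle\hat\Delta,\hat q\rangle$.

**Lemma 1** *We have*
$$\hat\lambda_{SE}=\frac{n\hat a-(n-1)D+F}{(n-1)^2D},\qquad \hat\lambda_{MSE}=\frac{\hat a-D}{\hat a+(n-2+2/n)D+4(1-1/n)F}.$$

*Proof* Every distribution satisfies
$$a-\|\Delta\|^2=1-\|p\|^2+2\langle p,q\rangle-\|p_X\|^2-\|p_Y\|^2.\tag{3}$$
Expand the sum defining $\hat\lambda_{SE}$, and use (3) for $\hat p$ together with $\langle\hat p,\hat\Delta\rangle=D+F$. The sum equals $[n(\hat a-D)+D+F]/(n-1)^2$, which gives the first formula.

For the second, write
$$\hat\Delta=\frac{n-1}{n^2}\sum_i\xi_i-\frac1{n^2}\sum_{i\ne j}\alpha_i\otimes\beta_j .$$
The last sum is orthogonal to all functions of one observation, and its mean squared norm is $n(n-1)(a+\|\Delta\|^2)$. Also $\mathbb E\|\xi_1\|^2=a+4\langle\Delta,q\rangle$. Using (3), we get
$$\frac{n^2}{n-1}\mathbb E\langle\hat p-p,\hat\Delta\rangle=a-\|\Delta\|^2,$$
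$$\frac{n^2}{n-1}\mathbb E\|\hat\Delta\|^2=a+\Big(n-2+\frac2n\Big)\|\Delta\|^2+4\Big(1-\frac1n\Big)\langle\Delta,q\rangle.\qquad\square$$

## 3 Behaviour of regularisation parameters: the independent case

Let $d_K(U,U')=\sup_t|P(U\ge t)-P(U'\ge t)|$. Our main result is the following.

**Theorem 1** *Let $X$ and $Y$ be independent, and let $d_n$ denote either*
$$d_K\big(\hat\lambda_{SE},\,a/Q\big)\qquad\text{or}\qquad d_K\big(\hat\lambda_{MSE},\,a/(a+Q)\big).$$

(i) *For all $n\ge2$, all $k,l$ and all non-degenerate marginals,*
$$d_n\le C(n\sigma)^{-1/4}.$$

(ii) *For every sufficiently large $n$ there is a product distribution with $\sigma\ge1/8$ and $d_n\ge c_0n^{-1/4}$.*

(iii) *If the table and its marginals depend on $n$ in any way, then $d_n\to0$ if and only if $n\sigma\to\infty$.*

The proof uses two lemmas. Put
$$\tau=(n\sigma)^{-1/4},\qquad W=\frac1{n\sigma}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle,\qquad Q^\circ=\frac{Q-\operatorname{tr}\Sigma}{\sigma}.\tag{4}$$
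Under independence $\mathbb EW=0$ and $\mathbb EW^2\le2$. Let $\theta_X=1+\|p_X\|^2/\sigma_X$, define $\theta_Y$ likewise, and put
$$\omega^2=\frac1n\Big(\theta_X\theta_Y+\frac1{\sigma_X}+\frac1{\sigma_Y}\Big).$$
Since $\theta_X\le2/\sigma_X$ and $\theta_Y\le 2/\sigma_Y$, we have $\omega^2\le6\tau^4$.

A statistic has *degree at most $d$* if it is a sum of integrable terms, each depending on at most $d$ observations. We standardise the two parameters as
$$V=\frac a\sigma\Big(\frac1{\hat\lambda_{SE}}-1\Big)\qquad\text{or}\qquad V=\frac a\sigma\Big(\frac1{\hat\lambda_{MSE}}-2\Big).$$
The same transformations turn the limits in (1) into $Q^\circ$. Let $b=0$ in the first case and $b=(n+2)a/(n(n-1)\sigma)$ in the second.

**Lemma 2** *Let $X,Y$ be independent and $\omega\le1$. There are statistics $R_1,R_2$ of degree at most four with*
$$\|R_1\|_2+\|R_2\|_2+\|\hat a/a-1\|_2\le C\omega$$
*such that, whenever $1+R_2>0$, we have $\hat\lambda\in(0,\infty]$ and*
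$$V=\frac{W+R_1+b\,\hat a/a}{1+R_2}.$$

**Lemma 3** *Let $\xi_1,\dots,\xi_n$ be any i.i.d. centred vectors in a Euclidean space, with $\|\xi_i\|\le2$ and covariance $\Sigma\neq0$. With $\sigma=\|\Sigma\|$ and the notation (4),*
$$d_K(W,Q^\circ)\le C\tau .$$
*Moreover, every statistic $R$ of degree at most six satisfies*
$$\sup_xP(|W-x|\le|R|)\le C\big(\tau+\mathbb E|R|/\tau\big).\tag{5}$$

*Proof of Theorem 1* (i) We may assume that $\tau$ is small. As $b\le4\tau^4$, we can absorb $b\hat a/a$ into $R_1$ and still have $\|R_1\|_2+\|R_2\|_2\le C\tau^2$. In particular $P(|R_2|>1/2)\le C\tau^4$.

Suppose $|R_2|\le1/2$. The events $\{V\le x\}$ and $\{W\le x\}$ can differ only if
$$|W-x|\le|R_1-xR_2|\le|R_1-WR_2|+\tfrac12|W-x|.$$
This implies $|W-x|\le|R|$, where $R=2(R_1-WR_2)$. The statistic $R$ has degree at most six and $\mathbb E|R|\le C\tau^2$. Lemma 3 now gives (i).

(ii) We let a small linear term blur the endpoint of a $\chi^2_1$ law. This mechanism goes back to Senatov (1998); see Huang and Orbanz (2024).

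Let $Y=\pm1$ with equal probabilities. Let $X=0$ with probability $1/2$, and let $X$ take each of $j$ further values with probability $1/(2j)$. The non-zero eigenvalues of $\Sigma_X$ are $(j+1)/(4j)$ and $1/(2j)$, the latter with multiplicity $j-1$. The only non-zero eigenvalue of $\Sigma_Y$ is $1/2$. Hence $\sigma\ge1/8$, and $Q/a\to2/3+\chi^2_1/3$ in distribution as $j\to\infty$. In particular $P(Q/a\le2/3)\to0$.

Let $\phi$ be the fraction of zeros among the $X_i$. Let $S_0$ and $S_1$ be the sums of the $Y_i$ over $X_i=0$ and over $X_i\ne0$, and put $U=(1-\phi)S_0-\phi S_1$. Consider the event
$$1\le\sqrt n(\phi-1/2)\le2,\qquad|S_1|\le\sqrt n,\qquad|U|\le n^{1/4}/3 .$$
Its probability does not depend on $j$. For large $n$ the first two conditions have probability bounded away from zero. Given $\phi$ and $S_1$, the third confines $S_0$ to an interval of length at least $n^{1/4}$ lying within $O(\sqrt n)$ of zero. By the local de Moivre–Laplace theorem, the event has probability at least $c_0n^{-1/4}$.

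For fixed $n$ and $j\to\infty$, the non-zero $X_i$ are distinct with probability tending to one. If this and the above event both occur, then $\bar Y=O(n^{-1/2})$ and
$$2nD=\frac{U^2}n+\frac1n\sum_{X_i\ne0}(Y_i-\bar Y)^2=\frac{U^2}n+1-\phi+O(1/n).$$
Also $2\hat a=1-\phi^2+O(1/n)$ and $F=(\phi-1/n)\bar YU/(2n)=O(1/n)$. By Lemma 1, both $1/\hat\lambda_{SE}$ and $1/\hat\lambda_{MSE}-1$ equal
$$\frac1{1+\phi}+\frac{U^2}{n(1-\phi^2)}+O(1/n)\le\frac23-\Big(\frac49-\frac4{27}\Big)\frac1{\sqrt n}+O(1/n).$$
For large $n$ this is below $2/3$. Taking $j$ large proves (ii).

(iii) Sufficiency follows from (i). Suppose that along a subsequence $n\sigma$ is bounded and $d_n\to0$. We pass to further subsequences freely.

Let $p_X^*=\max_xp_X(x)$. The diagonal of $\Sigma_X$ shows that
$$\sigma_X\ge(1-p_X^*)\|p_X\|\ge p_X^*(1-p_X^*).\tag{6}$$
So whenever $\sigma_X\to0$, we may assume that $p_X^*\to0$ or $p^*_X\to1$.

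*Case 1: one of $n\sigma_X,n\sigma_Y$ is bounded, say the first.* If $p_X^*\to1$, then $n(1-p_X^*)$ is bounded. All the $X_i$ then coincide with probability bounded away from zero.

If $p_X^*\to0$, then $n^2\|p_X\|^2$ is bounded. Each event $\{X_i=X_j\}$ has probability $\|p_X\|^2$ and shares an index with fewer than $2n$ others. Apply the Lovász local lemma with weights $2\|p_X\|^2$ (Alon and Spencer 2016, Lemma 5.1.1). For large $n$ it shows that all the $X_i$ are distinct with probability at least $(1-2\|p_X\|^2)^{n(n-1)/2}$, which is again bounded away from zero.

On either event $F=0$ and $\hat a=(n-1)D$. By Lemma 1, $\hat\lambda$ then takes one of two non-random values. Since $Q$ has a continuous law, this contradicts $d_n\to0$.

In the remaining cases $n\sigma_X,n\sigma_Y\to\infty$, and hence $\sigma_X,\sigma_Y\to0$.

*Case 2: $p_X^*,p_Y^*\to1$.* Label the modal values by 1, and put $t_X=1-p_X^*$ and $t_Y=1-p_Y^*$. The numbers $a$, $\sigma$, $t_Xt_Y$ and the largest eigenvalue of $\Sigma$ all have the same order, and $na$ is bounded.

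With probability $(1-t_Xt_Y)^n$, which is bounded away from zero, no observation has both $X_i\ne1$ and $Y_i\ne1$. On this event
$$\hat\Delta=-(\hat p_X-e_1)\otimes(\hat p_Y-e_1).$$
We have $\mathbb E\|\hat p_X-p_X\|^2\le2t_X/n=o(t_X^2)$, and similarly for $Y$. Thus on this event $\hat a=a+o_P(a)$ and $\hat\Delta=\Delta_0+o_P(a)$, where $\Delta_0=O(a)$ is non-random.

By Lemma 1, $1/\hat\lambda$ is then within $o_P(1)$ of a non-random number. On the other hand, conditioning on all but the leading coordinate of $Z$ shows that $Q/a$ lies in any interval of length $\varepsilon$ with probability $O(\sqrt\varepsilon)$. This contradicts $d_n\to0$.

*Case 3: one of $p_X^*,p_Y^*$ tends to zero, say the first.* By (6), $\theta_X\to1$, so $\omega\to0$. Since $V$ and $W$ are tight, Lemma 2 shows that $b$ is bounded and $V=W+b+o_P(1)$. Both $W$ and $Q^\circ$ are centred and bounded in $L^2$, so $b\to0$. We may therefore assume that $W$ and $Q^\circ$ have the same limit law. Its variance is 2, because $Q^\circ$ is bounded in every $L^r$.

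Let $h_{ij}=\langle\xi_i,\xi_j\rangle$ and $h=h_{12}=\langle\alpha_1,\alpha_2\rangle\langle\beta_1,\beta_2\rangle$, so that $\mathbb Eh^2=\sigma^2$. Each factor of $h$ is close to an integer-valued variable.

- If $p_Y^*\to0$, then $\langle\beta_1,\beta_2\rangle$ is within $3\sqrt{p_Y^*}\|p_Y\|=o(\sigma_Y)$ of $\mathbb I(Y_1=Y_2)$ in $L^2$. The same argument applies to $X$.
- If $p_Y^*\to1$, it is within $O(t_Y^{3/2})=o(\sigma_Y)$ of $\langle e_{Y_1}-e_1,e_{Y_2}-e_1\rangle$, in the notation of Case 2.

By independence, $h$ is within $o(\sigma)$ of an integer-valued variable in $L^2$. Therefore
$$\mathbb Eh^2\,\mathbb I(|h|\le1/2)=o(\sigma^2).\tag{7}$$

Suppose first that $n\sigma\to0$. Split $h$ according to whether $|h|>1/2$, and centre each part in both arguments. The large part contributes at most
$$4n^2\,\mathbb E|h|\mathbb I(|h|>1/2)/(n\sigma)\le8n\sigma$$
to $\mathbb E|W|$. By (7), the small part contributes $o(1)$ in $L^2$. Hence $W\to0$, a contradiction.

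Suppose now that $n\sigma\to M\in(0,\infty)$. We first bound $\mathbb EW^6$. The sum $\sum_{i\ne j}h_{ij}$ is the average of $4\sum_{i\in I,j\notin I}h_{ij}$ over all subsets $I$. Applying Rosenthal's inequality, in its scalar and Hilbert space forms, to the two groups in turn gives
$$\mathbb E(n\sigma W)^6\le C\big(n^2\,\mathbb Eh^6+n^4\,\mathbb E\langle\xi_1,\Sigma\xi_1\rangle^3+n^6\sigma^6\big).$$
Here $\mathbb Eh^6\le C\sigma^2$. The variable $\langle\xi_1,\Sigma\xi_1\rangle$ lies in $[0,4\sigma]$ and has mean $\sigma^2$, so its third moment is at most $16\sigma^4$. Thus $\mathbb EW^6$ is bounded, and $\mathbb EW^4-\mathbb E(Q^\circ)^4\to0$.

Now expand $\mathbb EW^4$ over graphs with four edges. Graphs with a vertex of degree one contribute zero. Pairs of disjoint double edges and four-cycles together contribute
$$12+48\operatorname{tr}\Sigma^4/\sigma^4+o(1)=\mathbb E(Q^\circ)^4+o(1).$$
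The graphs on three vertices give the non-negative terms $\mathbb Eh_{12}^2h_{13}^2$ and
$$\mathbb Eh_{12}^2h_{13}h_{23}=\|\mathbb E\,\xi_1\otimes\xi_1\otimes\Sigma^{1/2}\xi_1\|^2 .$$
Quadruple edges contribute $8n(n-1)\mathbb Eh^4/(n\sigma)^4$. By (7), eventually $\mathbb Eh^4\ge\sigma^2/8$. Hence $\liminf\,(\mathbb EW^4-\mathbb E(Q^\circ)^4)\ge M^{-2}$, a contradiction. $\square$

**Remark 1** For uniform marginals $\sigma^2=(k-1)(l-1)/(kl)^2$. The laws (1) are then valid exactly when $kl=o(n^2)$, with error at most $C(kl/n^2)^{1/8}$. This allows almost all cells to be empty. The bound in (i) also holds if the parameters and their limits are truncated to $[0,1]$.

## 4 Behaviour of regularisation parameters: the general case

We now allow arbitrary dependence. Put
$$Q_n=\|\sqrt n\,\Delta+Z\|^2,\qquad Z\sim N(0,\Sigma_X\otimes\Sigma_Y),$$
and let $d_L$ denote the Lévy distance.

**Theorem 2** *Let the table and $p$ depend on $n$ in any way such that $na\to\infty$. Then the logarithms below are finite with probability tending to one, and*
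$$d_L\Big(\log\big(\hat\lambda_{SE}+\tfrac1{n-1}\big),\ \log\frac a{Q_n}\Big)\to0,\qquad d_L\Big(\log\big(\hat\lambda_{MSE}+\tfrac1{n-1}\big),\ \log\frac a{a+Q_n}\Big)\to0 .$$

*Proof* Since $\hat G_X=n^{-1}\sum\|\alpha_i\|^2-\|\bar\alpha\|^2$ and $\|\alpha_i\|^2\le2$, we have
$$\mathbb E|\hat G_X/G_X-1|\le(2/(nG_X))^{1/2}+1/n .$$
The same holds for $Y$, so $\hat a/a\to1$ in probability. Moreover $D\le\hat a\le1$ and $|F|\le\sqrt D\le(\hat a+nD)/(2\sqrt{n\hat a})$. Lemma 1 therefore yields
$$\hat\lambda_{SE}+\frac1{n-1}=\frac{a(1+o_P(1))}{nD},\qquad\hat\lambda_{MSE}+\frac1{n-1}=\frac{a(1+o_P(1))}{a+nD}.\tag{8}$$

Let $\mu=\mathbb EQ_n=a+n\|\Delta\|^2$. Then $\|\Delta\|/\mu\le(4na)^{-1/2}\to0$.

Put $\Omega=\operatorname{Cov}\xi_1$, and let $\mathcal T_Xv=\operatorname{diag}(v)-vp_X^T-p_Xv^T$. This map has operator norm at most 3. As the rows and columns of $\Delta$ sum to zero,
$$\mathbb E\,\xi_1\xi_1^T-\Sigma=(\mathcal T_X\otimes\mathcal T_Y)\Delta .$$
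Hence $\|\Omega-\Sigma\|\le10\|\Delta\|=o(\mu)$. Also $\operatorname{tr}(\Omega-\Sigma)=4\langle\Delta,q\rangle-\|\Delta\|^2=o(\mu)$.

Let $y=\sqrt{n/\mu}\,\Delta$ and $x_i=(\xi_i-\Delta)/\sqrt{n\mu}$. Then $\|y\|\le1$, $\sum\mathbb E\|x_i\|^2=O(1)$ and $\|x_i\|\le4(na)^{-1/2}$.

Fix $t$ and put $\Psi(z)=\exp(\mathrm it\|z\|^2)$. In $\mathbb E\Psi(y+\sum x_i)$, replace the $x_i$ one at a time by independent $N(0,\Sigma/(n\mu))$ vectors. All intermediate sums have bounded fourth moments. We have
$$\nabla^2\Psi(z)=\Psi(z)(2\mathrm itI-4t^2zz^T),$$
and the third derivative has operator norm $O(1+\|z\|^3)$.

The second-order Taylor terms therefore differ in total by $O\big((|\operatorname{tr}(\Omega-\Sigma)|+\|\Omega-\Sigma\|)/\mu\big)$, and the remainders total $O((na)^{-1/2})$. So the characteristic functions of $\|y+\sum x_i\|^2$ and $Q_n/\mu$ differ by $o(1)$. In addition,
$$\sqrt{n/\mu}\,\hat\Delta=y+\sum x_i-\sqrt{n/\mu}\;\bar\alpha\otimes\bar\beta,$$
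and the last term has expected norm at most $n^{-1/2}$.

Every subsequence thus has a further subsequence along which $a/\mu\to\kappa\in[0,1]$, and $nD/\mu$ and $Q_n/\mu$ have a common limit $U$ in distribution. The Gaussian Laplace transform gives, for $t>0$,
$$\mathbb Ee^{-tQ_n}\le(1+2ta)^{-1/2}\exp\Big(-\frac{tn\|\Delta\|^2}{1+2ta}\Big)\le(1+2t\mu)^{-1/2}.$$
Hence $U>0$ almost surely. The claim follows from (8), the continuous mapping theorem and the translation invariance of $d_L$. $\square$

The theorem determines the range of validity of (2).

**Corollary 1** *Assume that $na\to\infty$ and $\Delta\ne0$, and let $c=a/\|\Delta\|^2-1$, which may now depend on $n$. For either parameter,*
$$\frac{1+(n-1)\hat\lambda}{1+c}\to1\quad\text{in probability}$$
*if and only if $c=o(n)$.*

*Proof* Along the subsequences above, the ratio converges in distribution to $(1-\kappa)/U$ for $\hat\lambda_{SE}$ and to $(1-\kappa)/(\kappa+U)$ for $\hat\lambda_{MSE}$. Since $Q_n/\mu$ is bounded in $L^2$, we have $\mathbb EU=1$. So either limit can equal 1 almost surely only if $\kappa=0$. Conversely, $\kappa=0$ implies $U=1$. Finally, $a/\mu\to0$ is equivalent to $c=o(n)$. $\square$

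**Remark 2** The assumption $na\to\infty$ cannot be dropped. Let $Y$ be a fair binary variable and $X$ be Bernoulli with mean $M/n$, for any fixed $M>0$. With probability tending to $e^{-M}$ all the $X_i$ vanish, and then so do the denominators of both parameters.

## 5 Conclusions

Under independence, the single number $n\sigma_X\sigma_Y$ decides whether the limit laws of the two regularisation parameters apply. Its inverse fourth root is the exact worst-case order of the error. Under arbitrary dependence with $nG_XG_Y\to\infty$, the amount of shrinkage is described on the logarithmic scale by a non-central quadratic form. We have not obtained a rate for this last approximation.

## A Proof of Lemma 2

Let $T=(n-1)D-\hat a$. Let $K_X=(\langle\alpha_i,\alpha_j\rangle)$ and $K_Y=(\langle\beta_i,\beta_j\rangle)$, and put $H=I-\mathbf 1\mathbf 1^T/n$. On symmetric $n\times n$ matrices define
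$$\Pi A=HAH-\frac{\operatorname{tr}(HA)}{n-1}H .$$
This is an orthogonal projection. Its kernel has dimension $n+1$ and contains $I$. Let $P_d$ and $P_o$ be the projections on the diagonal and off-diagonal parts.

Direct calculation gives
$$n^2D=\operatorname{tr}(HK_XHK_Y),\qquad n\hat G_X=\operatorname{tr}(HK_X),\qquad(\Pi K_X)_{ii}=-2\big(\hat p_X(X_i)-\|\hat p_X\|^2\big).$$
Also, $F$ is the empirical covariance of $\hat p_X(X_i)$ and $\hat p_Y(Y_i)$. Consequently
$$\frac{n^2T}{n-1}-n\sigma W=\langle(\Pi-P_o)K_X,K_Y\rangle,\qquad4nF=\langle\Pi P_d\Pi K_X,K_Y\rangle.\tag{9}$$
Both operators in (9) are self-adjoint and annihilate $I$. Both have Frobenius norm at most $3\sqrt n$; for the first, write $\Pi-P_o=P_d-(\mathrm{Id}-\Pi)$.

In the standard orthonormal basis of symmetric matrices, the coordinates of $K_X-G_XI$ are centred and uncorrelated. Their variances are $2\sigma_X^2$ or
$$\operatorname{Var}\|\alpha_1\|^2=4\langle p_X,\Sigma_Xp_X\rangle\le4\sigma_X\|p_X\|^2,$$
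so all are at most $4\sigma_X^2\theta_X$.

Since $K_X$ and $K_Y$ are independent, each expression in (9) has $L^2$ norm at most $12\sigma\sqrt{n\theta_X\theta_Y}$. As $\omega\ge1/n$, this gives
$$\|T/\sigma-W\|_2+\|F/\sigma\|_2\le C\omega.\tag{10}$$
The same variance bound gives $\operatorname{Var}\hat G_X\le4\sigma_X^2\theta_X/n\le8\sigma_X/n$. We also have $\mathbb E\hat G_X=(1-1/n)G_X$ and $G_X\ge\sigma_X$. By independence, $\|\hat a/a-1\|_2\le C\omega$.

Lemma 1 yields
$$\frac1{\hat\lambda_{SE}}-1=\frac{(nT-F)/(n-1)}{\hat a-(T-F)/(n-1)},\qquad\frac1{\hat\lambda_{MSE}}-2=\frac{T+(1+2/n)D+4(1-1/n)F}{\hat a-D}.$$
Define $R_1$ and $R_2$ by writing each numerator as $\sigma(W+R_1+b\hat a/a)$ and each denominator as $a(1+R_2)$. They have degree at most four. Their bounds follow from (10), $D=(T+\hat a)/(n-1)$ and $\sigma\le a$.

Finally, the denominators in Lemma 1 are non-negative and the numerators there are positive multiples of $1+R_2$. So $1+R_2>0$ implies $\hat\lambda\in(0,\infty]$. $\square$

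## B Proof of Lemma 3

The proof borrows three ideas. Matching three moments by a vector with a Gaussian component follows Zhilova (2020). Combining Lindeberg replacement with Stein kernels follows Chernozhukov et al. (2022). The induction on the sample size is in the spirit of Bolthausen (1984). To avoid conditions on the spectrum, we separate the leading direction and smooth in the plane around a parabola.

We use the following facts.

**(F1)** Let a Gaussian vector $G$ have any mean and covariance eigenvalues $\mu_1\ge\mu_2\ge\cdots$, with $\mu_2>0$. Then the density of $\|G\|^2$ is at most $C(\Lambda_1\Lambda_2)^{-1/2}$, where $\Lambda_r^2=\sum_{j\ge r}\mu_j^2$ (Götze et al. 2019, Theorem 2.6).

**(F2)** For a seminorm $\ell$ and independent centred vectors $z_j$ with sum $S$,
$$\mathbb E\ell(S)^5\le C\Big[(\mathbb E\ell(S))^5+\sum_j\mathbb E\ell(z_j)^5\Big].$$
For a centred Gaussian vector $g$, $\|\ell(g)\|_5\le C\|\ell(g)\|_4$ (Ledoux and Talagrand 1991, Theorem 6.20 and Corollary 3.2).

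**(F3)** Let $R$ have degree at most $d$, and let $I_1,\dots,I_{d+1}$ be disjoint sets of indices. Then $R=\sum_jR^{(j)}$, where $R^{(j)}$ does not depend on the observations in $I_j$ and $\mathbb E|R^{(j)}|\le2^d\,\mathbb E|R|$.

To prove (F3), let $E_j$ integrate out block $I_j$ and take $R^{(j)}=E_j\prod_{i<j}(1-E_i)R$. The sum telescopes, and $\prod_j(1-E_j)R=0$ because each term of $R$ misses some block.

### B.1 Notation and moments

We may assume $\tau\le1/3$. Since $\sigma\le4$, we then have $n\ge1/(4\tau^4)>20$.

Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $\Sigma/\sigma=n\operatorname{Cov}(\tau^2\xi_1)$, so that $\sum\nu_j^2=1$.

- If $\nu_1\ge1/2$, let $u_i$ be the coordinate of $\tau^2\xi_i$ along the leading eigenvector, and let $z_i$ be the orthogonal remainder.
- If $\nu_1<1/2$, let $u_i=0$ and $z_i=\tau^2\xi_i$.

Put
$$v_i=\mathbb Eu_i^2-u_i^2,\qquad w_i=(u_i,v_i,z_i),\qquad s=\|n\operatorname{Cov}z_1\|\le1,\qquad\rho=(s+\tau^2)^{1/2}.$$
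We write $w=(u,v,z)$ for a generic copy.

For $m\le n$ and parameters $u_0,v_0,y$, with $u_0=0$ if $\nu_1<1/2$, define $\Phi=(A,B/\rho)$ by
$$A=u_0+\sum_{i\le m}u_i,\qquad B=v_0+\sum_{i\le m}\big(v_i+2\langle y,z_i\rangle\big)+\sum_{i\ne j\le m}\langle z_i,z_j\rangle .$$
Fixing some of the $w_i$ leaves a map of the same form, with their $z$-components added to $y$. For $m=n$, $u_0=0$, $y=0$ and $v_0=-x-n\mathbb Eu^2$, we have
$$A^2+B=W-x.\tag{11}$$
Let $\Gamma_\delta$ be the closed $\delta$-neighbourhood of the parabola $\{(x_1,x_2):x_1^2+\rho x_2=0\}$.

Take $g\sim N(0,\operatorname{Cov}w)$ and $\zeta\sim N(0,1)$, independent of each other and of $w$. Put
$$\eta=(\zeta^2-1)/\sqrt2,\qquad w(t)=\sqrt{1-t}\,g+\sqrt t\,\eta w,\qquad0\le t\le1/2 .$$
Since $\mathbb E\eta=0$, $\mathbb E\eta^2=1$ and $\mathbb E\eta^3=2^{3/2}$, the vectors $w(1/2)$ and $w$ have the same moments up to order three.

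Call a vector *admissible* if it is distributed as $w$ or as some $w(t)$. Admissible vectors have the same covariance. The fourth moments of their linear functionals are at most $C$ times those for $w$.

Define
$$\ell(y)=\rho^{-1}\big(n\mathbb E\langle y,z\rangle^4\big)^{1/4},\qquad L(y)=\tau+\ell(y),\qquad J_y(u,v,z)=\Big(u,\frac{v+2\langle y,z\rangle}\rho\Big).$$
We have $n\mathbb Eu^4\le4\tau^4$, $n\mathbb Ev^4\le C\tau^{12}$ and $\rho\ge\tau$. Hence every admissible $w'$ satisfies
$$n\mathbb E\|J_yw'\|^4\le CL(y)^4.\tag{12}$$

Let $S$ be the sum of the $z$-components of at most $n$ independent admissible vectors. We claim that
$$\|\ell(S)\|_5\le C\tau.\tag{13}$$
Let $z'$ be an independent copy of $z$. As $\|z\|\le2\tau^2$,
$$n^2\,\mathbb E\langle z,z'\rangle^4\le C\tau^8s^2,\qquad n^3\,\mathbb E\langle z,(\operatorname{Cov}z)z\rangle^2\le C\tau^4s^3 .$$
Expanding the fourth power and using $\rho^4\ge s^2$, we obtain $\mathbb E\ell(S)^4\le C\tau^4$ and $n\mathbb E\ell(z')^4\le C\tau^4$.

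Also $\ell(z')^4\le C\tau^{12}s/\rho^4\le C\tau^4$, so $n\mathbb E\ell(z')^5\le C\tau^5$. By the Gaussian part of (F2), the last bound extends to all admissible vectors. The first part of (F2) now gives (13).

### B.2 Anti-concentration with a Gaussian component

If $\Phi$ is evaluated at $m\ge2$ independent copies of $w(t)$, then for all parameters
$$P(\Phi\in\Gamma_\delta)\le C\frac nm(\delta+\tau).\tag{14}$$

It suffices to treat $\tau\le\delta\le1$. Condition on all $\eta_iw_i$ and $g_i-\bar g$. The remaining randomness is the Gaussian vector $(G_u,G_v,G_z)=\sqrt{1-t}\sum g_i$. Up to constants, $A=G_u$, and $B$ is the sum of $G_v$, $(1-1/m)\|G_z\|^2$ and a linear function of $G_z$. Note also that $\Phi\in\Gamma_\delta$ implies
$$|A^2+B|\le\delta(2|A|+\delta+\rho).\tag{15}$$

Let $\nu_1<1/2$. Then $A=G_v=0$ and (15) gives $|B|\le3\delta$. After completing the square, (F1) applies with $\Lambda_1\ge\Lambda_2\ge c_0m/n$, and (14) follows.

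Let $\nu_1\ge1/2$. The components $G_u$ and $G_z$ are independent. Regress $G_v$ on them and condition on the residual. The coefficient of $G_u$ is $\gamma=-\mathbb Eu^3/\mathbb Eu^2$, so $|\gamma|\le2\tau^2$.

Completing squares, we can write $A^2+B=\tilde A^2+\tilde B$. Here $\tilde A=A+\gamma/2$ is Gaussian with variance at least $m/(4n)$. It is independent of $\tilde B$, which has the form $(1-1/m)\|G_z+y'\|^2+\text{const}$. By (15),
$$|\tilde A^2+\tilde B|\le2\delta|\tilde A|+4\delta^2+\delta\sqrt s .$$
Thus at least one of the following holds:
$$|\tilde A^2+\tilde B|\le4\delta|\tilde A|+8\delta^2,\qquad|\tilde A^2+\tilde B|\le2\delta\sqrt s .$$

Given $\tilde B$, two values $r>r'$ of $|\tilde A|$ that satisfy the first inequality obey $r^2-r'^2\le4\delta(r+r')+16\delta^2$. This forces $r-r'\le8\delta$. The first event therefore has probability at most $C\delta\sqrt{n/m}$.

The second event is null if $s=0$. Otherwise (F1), with $\Lambda_1\ge m/(4n)$ and $\Lambda_2\ge sm/(4n)$, bounds its probability by $C\delta n/m$. This proves (14).

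### B.3 Comparison and induction

We show that there is an absolute constant $K$ such that, for $m$ independent copies of $w$, all parameters and all $\delta\ge0$,
$$P(\Phi\in\Gamma_\delta)\le K\frac nm\big(\delta+L(y)\big).\tag{16}$$
We take $K\ge8$. Then (16) is trivial for $m\le8$, because $n\tau\ge1$.

Let $m\ge9$ and assume (16) for smaller sample sizes. Below, $C$ does not depend on $K$.

Let $\delta\ge L:=L(y)$. Let $f:\mathbb R^2\to[0,1]$ be smooth, with $\|\nabla^jf\|\le C\delta^{-j}$ for $1\le j\le4$, and suppose that these derivatives vanish outside $\Gamma_{3\delta}$. Write $\Phi^g$ for $\Phi$ evaluated at $g_1,\dots,g_m$. We first prove that
$$|\mathbb Ef(\Phi)-\mathbb Ef(\Phi^g)|\le C\frac nm\,\delta\big(1+K(L/\delta)^4\big).\tag{17}$$

*From $w$ to $w(1/2)$.* Replace the vectors one at a time. At step $i$, let $w'$ be either of the two versions of the $i$th vector, and let $\Phi_i$ be the value of $\Phi$ with this vector set to zero.

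Split the other indices into two halves, with $z$-sums $S_1$ and $S_2$. Then $\Phi=\Phi_i+J_{y+S_1+S_2}w'$. As $J_y$ is affine in $y$, the increment has norm at most $\max(r_1,r_2)$, where $r_j=\|J_{y+2S_j}w'\|$.

The Taylor terms at $\Phi_i$ up to order three have the same expectation for both versions. With $\psi(r)=\min(r^3,r^4)$, the remainder is at most
$$C\sum_{j=1}^2\psi(r_j/\delta)\,\mathbb I(\Phi_i\in\Gamma_{3\delta+r_j}).$$

Fix $j$. The half not involved in $r_j$ contains a set $I$ of $\lfloor(m-1)/4\rfloor\ge\max(2,m/8)$ identically distributed vectors. Condition on all vectors outside $I$, and let $S'$ be the $z$-sum outside $I\cup\{i\}$. By (14) or the induction hypothesis, the indicator has conditional expectation at most
$$CK\frac nm\big(\delta+r_j+L(y+S')\big).$$

Now use $\psi(r)(1+r)\le2r^4$, then (12), and then Hölder's inequality with (13). The expectation of the $j$th term of the remainder is at most
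$$\frac{CK}{m\delta^4}\,\mathbb E\Big[L(y+2S_j)^4\big(\delta+L(y+S')\big)\Big]\le\frac{CKL^4}{m\delta^3}.$$
Summing over the at most $n$ steps gives the second term in (17).

*From $w(1/2)$ to $g$.* Let $\Phi_t$ be $\Phi$ evaluated at the $w_i(t)$, and let $S_{-i}$ be their $z$-sum without index $i$. Gaussian integration by parts gives $\mathbb E\eta\varphi(\eta)=\mathbb E\zeta^2\varphi'(\eta)$. Integrating by parts in $g_i$ as well, and using that $\Phi$ is affine in each vector, we obtain
$$\frac d{dt}\mathbb Ef(\Phi_t)=\frac12\mathbb E\Big\langle\nabla^2f(\Phi_t),\sum_iR_i\Big\rangle,\qquad R_i=J_{y+S_{-i}}\big(\zeta_i^2w_iw_i^T-\operatorname{Cov}w\big)J_{y+S_{-i}}^T .$$

The $2\times2$ matrix $R_i$ has degree at most three in the independent triples $(w_j,g_j,\zeta_j)$. It vanishes when the $i$th triple is integrated out. So its Hoeffding components are indexed by sets of size at most three that contain $i$. Each such set occurs for at most three values of $i$. By orthogonality, (12) and (13),
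$$\mathbb E\Big\|\sum_iR_i\Big\|^2\le3\sum_i\mathbb E\|R_i\|^2\le CL^4 .$$

Apply (F3) to the entries of $\sum R_i$, with four blocks of size $\lfloor m/4\rfloor$. For each resulting term, apply (14) conditionally on the vectors outside its block. This yields
$$\Big|\frac d{dt}\mathbb Ef(\Phi_t)\Big|\le C\delta^{-2}\,\mathbb E\Big[\Big\|\sum_iR_i\Big\|\,\mathbb I(\Phi_t\in\Gamma_{3\delta})\Big]\le C\frac nm\frac{L^2}\delta\le C\frac nm\delta .$$
Integration over $t$ completes the proof of (17).

*Closing the induction.* Given $\delta\ge0$, put $\delta'=\delta+ML$ with $M\ge1$. Let $f$ be the indicator of $\Gamma_{2\delta'}$ mollified at radius $\delta'$. By (14) and (17),
$$P(\Phi\in\Gamma_\delta)\le C\frac nm\delta'(1+KM^{-4})\le C(M+KM^{-3})\frac nm(\delta+L).$$
Choose $M$ with $CM^{-3}\le1/2$, and then $K\ge2CM$. This proves (16).

### B.4 End of the proof

Take the parameters of (11). Since $\rho\ge\tau$, the inequality $|A^2+B|\le r$ implies $\Phi\in\Gamma_{r/\tau}$.

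Let $R$ have degree at most six, and apply (F3) with seven blocks of size $\lfloor n/7\rfloor$. Conditioning outside each block and using (16) and (13), we get
$$P(|A^2+B|\le|R|)\le\sum_{j=1}^7P\big(\Phi\in\Gamma_{7|R^{(j)}|/\tau}\big)\le C\big(\tau+\mathbb E|R|/\tau\big).\tag{18}$$
This is (5). By (14), inequality (18) also holds for the Gaussian vectors $g_i$.

Next, mollify the indicator of $\{x_1^2+\rho x_2\le0\}$ at radius $\tau$. This changes it only on $\Gamma_\tau$. By (14), (16) and (17), the probability $P(W\le x)$ is within $C\tau$ of $P(A^2+B\le0)$ computed for the $g_i$.

For Gaussian vectors $(u_i,v_i,z_i)=g_i$ we have $A^2+B=Q^\circ-x+R'$, where $Q^\circ$ has the law in (4) and
$$R'=\sum_iv_i-\sum_i\big(\|z_i\|^2-\mathbb E\|z_i\|^2\big).$$
The statistic $R'$ has degree one, and $\mathbb ER'^2\le2n\mathbb Ev^2+4s^2/n\le C\tau^4$. By (18), omitting $R'$ changes the probability by at most $C\tau$. Hence $d_K(W,Q^\circ)\le C\tau$. $\square$
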